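# A Selection-Free Proof of a Generalized Ky Fan Minimax Inequality on Finite-Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Castellani and Giuli showed that a generalized Ky Fan inequality on a closed convex subset of $\mathbb R^n$ is solvable under semicontinuity, convexity, sign preserving and coercivity assumptions. Their proof rests on Michael's selection theorem for convex values that need not be closed. We prove the same theorem, with unchanged hypotheses, from the theorems of Brouwer and Carathéodory. The successive approximations and the series behind the selection theorem are replaced by one finite cover and an estimate on inner products of unit vectors.

**Keywords** Ky Fan minimax inequality · Quasiequilibrium problem · Fixed point · Lower semicontinuous set-valued map

**Mathematics Subject Classification** 47H10 · 47J20 · 49J35 · 49J40

## 1 Introduction

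The minimax inequality of Ky Fan [6] is the basic existence theorem for equilibrium problems. In many models the feasible set moves with the unknown, and one speaks of a quasiequilibrium problem. Both situations fit the format of Joly and Mosco [9], in which an extended-valued bifunction carries the constraint.

Castellani and Giuli [4, Theorem 1] obtained an existence theorem for this format in $\mathbb R^n$ which needs neither monotonicity nor a bounded domain. Its core is the following fact: a lower semicontinuous map with nonempty convex values, from a nonempty compact convex subset of $\mathbb R^n$ into itself, has a fixed point. In [4, 5] this is deduced from Brouwer's theorem and Michael's selection theorem [11, Theorem 3.1‴]. Since the values need not be closed, the more familiar version of Michael's theorem does not suffice.

The purpose of this note is to prove the theorem of [4] without any selection theorem. If a map as above had no fixed point, we could choose at each point a direction toward its value that makes an acute or nearly right angle with all the other such directions. Lower semicontinuity then prevents the directions chosen at nearby points from cancelling, whereas Brouwer's theorem forces a cancellation.

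## 2 The Problem and the Notations

Let $C\subseteq\mathbb R^n$, with $n\ge1$, be nonempty, and let $f:C\times C\to\mathbb R$ and $\varphi:C\times C\to(-\infty,+\infty]$. As in [4], the sets
$$D_\varphi(x)=\{y\in C:\varphi(x,y)<+\infty\},\qquad x\in C,$$
are taken to be nonempty. The problem is to
$$\text{find } x\in C \text{ such that } f(x,y)+\varphi(x,y)\ge\varphi(x,x)\ \text{ for all } y\in C. \tag{1}$$
For $\varphi\equiv0$ this is the Ky Fan inequality. It is the quasiequilibrium problem with constraint map $K$ when $\varphi(x,y)=\delta(y,K(x))$, where $\delta(\cdot,A)$ equals $0$ on $A$ and $+\infty$ elsewhere.

We write $B(x,\rho)$ for the open Euclidean ball, $\operatorname{co}$ for the convex hull, and $\operatorname{fix}\Psi=\{x:x\in\Psi(x)\}$. A map $\Psi:X\rightrightarrows\mathbb R^n$ is *lower semicontinuous* if $\{x\in X:\Psi(x)\cap V=\emptyset\}$ is closed in $X$ for every open $V\subseteq\mathbb R^n$. Lower semicontinuity *on a subset* refers only to the restriction of $\Psi$ to that subset.

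A real function is *quasiconvex* if its sublevel sets, equivalently its strict sublevel sets, are convex. A function $h$ on a convex set has the *sign preserving property* if $h(w)=0$ and $h(z)<0$ imply that $h<0$ on the open segment joining $w$ and $z$.

We use two classical results.

- *Brouwer's theorem.* A continuous function from a nonempty compact convex subset of $\mathbb R^n$ into itself has a fixed point.
- *Carathéodory's theorem* [12, Theorem 17.1]. Each point of the convex hull of $A\subseteq\mathbb R^n$ is a convex combination of at most $n+1$ points of $A$.

## 3 The Main Result

The solutions of (1) are exactly the points at which the map
$$F(x)=\{y\in C: f(x,y)+\varphi(x,y)<\varphi(x,x)\}$$
has an empty value. Note that $F(x)\subseteq D_\varphi(x)$, with equality when $x\notin\operatorname{fix}D_\varphi$. For $x\in\operatorname{fix}D_\varphi$ we put $\psi(x,y)=f(x,y)+\varphi(x,y)-\varphi(x,x)$, so that $F(x)=\{y\in C:\psi(x,y)<0\}$.

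**Theorem 1** (Castellani and Giuli [4]) *Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $f(x,x)=0$ on $\operatorname{fix}D_\varphi$. Suppose that*

- (i) *$\operatorname{co}F$ has no fixed point;*
- (ii) *$\operatorname{fix}D_\varphi$ is closed;*
- (iii) *$D_\varphi$ is lower semicontinuous with convex values;*
- (iv) *$\operatorname{co}F$ is lower semicontinuous on $\operatorname{fix}D_\varphi$;*
- (v) *$\psi(x,\cdot)$ has the sign preserving property whenever $x\in\operatorname{fix}D_\varphi$.*

*Suppose also that, for some continuous quasiconvex $\mu:\mathbb R^n\to\mathbb R$ and some $r\in\mathbb R$, with $W_r=\{\mu\le r\}$ and $L_r=\{\mu<r\}$,*

- (a) *$C\cap W_r$ is nonempty and bounded, and $D_\varphi(x)$ meets $L_r$ for every $x\in C\cap W_r$;*
- (b) *every $x\in\operatorname{fix}D_\varphi$ with $\mu(x)=r$ admits $y\in D_\varphi(x)\cap L_r$ with $\psi(x,y)\le0$.*

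*Then (1) has a solution.*

We first prove the fixed-point statement. The statement is known (see [5]), and our contribution is its proof.

**Lemma 1** *Let $X\subseteq\mathbb R^n$ be nonempty, compact and convex, and let $T:X\rightrightarrows X$ be lower semicontinuous with nonempty convex values. Then $T$ has a fixed point.*

*Proof* Suppose that $x\notin T(x)$ for all $x\in X$. Put $\varepsilon=1/(5n)$ and, for $y\ne x$, let
$$u(x,y)=\frac{y-x}{\|y-x\|}.$$

*Step 1: one direction at each point.* Fix $x\in X$. The unit sphere is totally bounded, so there is a finite set $A\subseteq T(x)$ such that every $u(x,y)$ with $y\in T(x)$ is at distance less than $\varepsilon$ from some $u(x,a)$ with $a\in A$. Let $p(x)$ be the point of $\operatorname{co}A\subseteq T(x)$ nearest to $x$, and set $v(x)=u(x,p(x))$. The nearest point satisfies $\langle p(x)-x,a-x\rangle\ge\|p(x)-x\|^2>0$ for all $a\in A$. Hence $\langle v(x),u(x,a)\rangle>0$ for all $a\in A$, and
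$$\langle v(x),u(x,y)\rangle>-\varepsilon,\qquad\forall y\in T(x). \tag{2}$$

*Step 2: directions at nearby points.* Fix $x\in X$. By continuity there is $\eta>0$ such that $u(z,y)$ is defined and $\|u(z,y)-v(x)\|<\varepsilon$ for all $z\in B(x,\eta)$ and $y\in B(p(x),\eta)$. By lower semicontinuity there is $\rho(x)\in(0,\eta/2)$ such that, for every $z\in X\cap B(x,2\rho(x))$, the set $T(z)$ contains a point $y\in B(p(x),\eta)$. Applying (2) at $z$ to this point gives the second of the inequalities
$$\|u(z,p(x))-v(x)\|<\varepsilon,\qquad \langle v(z),v(x)\rangle>-2\varepsilon,\qquad\forall z\in X\cap B(x,2\rho(x)). \tag{3}$$
The first one holds by the choice of $\eta$.

*Step 3: the contradiction.* Cover $X$ by finitely many balls $B(x_i,\rho_i)$, where $x_i\in X$ and $\rho_i=\rho(x_i)$. The function
$$g(z)=\frac{\sum_i\lambda_i(z)\,p(x_i)}{\sum_i\lambda_i(z)},\qquad \lambda_i(z)=\max\{\rho_i-\|z-x_i\|,0\},$$
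maps $X$ continuously into itself, so it has a fixed point $\bar x$. By Carathéodory's theorem, $\bar x$ is a convex combination of points $p(x_i)$, $i\in I$, where $|I|\le n+1$ and $\bar x\in B(x_i,\rho_i)$ for all $i\in I$. Writing $u_i=u(\bar x,p(x_i))$, we obtain
$$\sum_{i\in I}t_iu_i=0\qquad\text{with } t_i\ge0 \text{ not all zero.}$$

Let $i,j\in I$ with, say, $\rho_j\le\rho_i$. Both balls contain $\bar x$, so $\|x_j-x_i\|<2\rho_i$. By (3), $\langle v(x_i),v(x_j)\rangle>-2\varepsilon$, and $u_i$, $u_j$ are within $\varepsilon$ of $v(x_i)$, $v(x_j)$ respectively. Thus $\langle u_i,u_j\rangle>-4\varepsilon$. If $t_k$ is the largest coefficient, then
$$0=\Big\langle u_k,\sum_{i\in I}t_iu_i\Big\rangle\ge t_k-4\varepsilon\sum_{i\in I\setminus\{k\}}t_i\ge(1-4n\varepsilon)\,t_k>0,$$
which is absurd. □

*Proof of Theorem 1* Suppose that $F(x)\neq\emptyset$ for all $x\in C$. The set $X=C\cap W_r$ is nonempty, compact and convex, and $T(x)=(\operatorname{co}F(x))\cap L_r$ defines a convex-valued map $T:X\rightrightarrows X$. By (i) it has no fixed point. We contradict Lemma 1 by showing that $T$ is lower semicontinuous with nonempty values.

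Since $D_\varphi$ has convex values, $\operatorname{co}F\subseteq D_\varphi$, with equality outside $\operatorname{fix}D_\varphi$. So for every open $V$ the set $\{x\in C:(\operatorname{co}F(x))\cap V=\emptyset\}$ equals
$$\{x\in C:D_\varphi(x)\cap V=\emptyset\}\ \cup\ \{x\in\operatorname{fix}D_\varphi:(\operatorname{co}F(x))\cap V=\emptyset\}, \tag{4}$$
which is closed by (ii)–(iv). Replacing $V$ by the open set $V\cap L_r$ shows that $T$ is lower semicontinuous.

Now let $x\in X$. If $x\notin\operatorname{fix}D_\varphi$, then $T(x)=D_\varphi(x)\cap L_r\ne\emptyset$ by (a). Otherwise there is $w\in C\cap L_r$ with $\psi(x,w)\le0$: take $w=x$ if $\mu(x)<r$, and use (b) if $\mu(x)=r$. If $\psi(x,w)<0$, then $w\in T(x)$. If $\psi(x,w)=0$, pick $z\in F(x)$. By (v) the open segment joining $w$ and $z$ lies in $F(x)$, and its points near $w$ lie in the open set $L_r$, hence in $T(x)$. □

**Remark 1** The finite set $A$ in Step 1 is what allows values that are not closed. The point $x$ may lie in the closure of $T(x)$, but it cannot lie in the polytope $\operatorname{co}A$. For closed values one can simply let $p(x)$ be the projection of $x$ onto $T(x)$.

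Let us compare this argument with the one in [4]. The truncated map $T$ and the segment argument come from that paper. Here the pointwise verification of lower semicontinuity is reduced to (4), and the two final cases of [4] are treated together.

The substantial change is the proof of Lemma 1. The selection used in [4] is built in [11] in three stages:

1. A selection of the map $x\mapsto\operatorname{cl}T(x)$ is obtained as the uniform limit of successively corrected approximate selections, each with its own partition of unity.
2. This result is applied to countably many auxiliary maps, which yields a sequence of selections whose values are dense in each $\operatorname{cl}T(x)$.
3. An infinite convex combination of these selections is shown to avoid the relative boundary of $\operatorname{cl}T(x)$, and hence to lie in $T(x)$.

None of these stages occurs above. The proof uses a single partition of unity and a tolerance $\varepsilon$ that is fixed from the start. The saving is possible because a fixed point is less than a selection: the function $g$ is not required to take its values in $T$.

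The individual ingredients have precedents. Step 1 is an approximate form of Gaddum's theorem [7] that a closed convex cone in $\mathbb R^n$ which is not a subspace shares a nonzero vector with its dual cone. The construction of $g$ is the usual one, as in Browder [3], and the last estimate is the familiar fact that unit vectors of $\mathbb R^n$ with pairwise inner products greater than $-1/n$ cannot have the origin in their convex hull.

Conditions on the inner products of nearby displacements were used for discontinuous functions by Herings, van der Laan, Talman and Yang [8] and by Bich [2]. They require nonnegative products for all pairs of points in a neighborhood, whereas (3) compares a point only with the center and allows a negative bound. Adams and Frick [1], sharpening a result of Klee [10], combine a partition of unity with the theorems of Brouwer and Jung to find approximate fixed points of functions with small discontinuities. We have not found in the literature the passage from lower semicontinuity to (3), or the resulting proof of Lemma 1.

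## 4 Particular Cases

### 4.1 The Case of a Compact Domain

If $C$ is nonempty, compact and convex, then (i)–(iv) alone imply that (1) is solvable, as observed in [4, Remark 1]. Indeed, $\operatorname{co}F$ is lower semicontinuous by (4) and has no fixed point, so by Lemma 1 one of its values is empty.

### 4.2 The Case $f\equiv0$ and $\varphi(x,y)=\delta(y,K(x))$

Let $C$ be nonempty, compact and convex, and let $K:C\rightrightarrows C$ be lower semicontinuous with nonempty convex values. If $K$ had no fixed point, then $F=D_\varphi=K$, and all the hypotheses of Theorem 1 would hold with $\mu=\|\cdot\|$ and $r$ large, although $F$ has no empty value. Thus Theorem 1 contains Lemma 1 (compare [4, Sect. 4.3]), and every proof of the theorem must establish that lemma in some form.

## 5 Conclusions

The existence theorem of [4] follows, under its original hypotheses, from one application of Brouwer's theorem and elementary Euclidean geometry. Apart from Brouwer's theorem and the compactness of $C\cap W_r$, finite dimension enters twice: through the total boundedness of the unit sphere and through the bound $n+1$ in Carathéodory's theorem. The argument gives a fixed point only, and does not reprove Michael's selection theorem.
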